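# Plug-and-Play ADMM with Bounded Denoisers: A Short Proof of Fixed Point Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play ADMM restores an image by alternating between a data-fitting step and a call to a denoiser. A theorem of Chan, Wang and Elgendy states that its iterates converge when the denoiser is bounded, the data term has bounded gradients, and the penalty is raised adaptively. Their proof separates three long-run behaviors of the penalty. The third was left with a gap, which Gavaskar and Chaudhury filled using piecewise geometric sequences.

This paper gives a short, self-contained proof of the full theorem. One telescoping inequality replaces the analysis of all three behaviors, and the proof applies with or without a box constraint. A small modification gives convergence for data terms that are merely bounded below, including those of super-resolution and single photon imaging.

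## I. Introduction

### A. ADMM and Plug-and-Play ADMM

A standard way to restore an image $x\in\mathbb R^n$ is to minimize $f(x)+\lambda g(x)$, where $f$ measures disagreement with the data and $g$ encodes a prior. The alternating direction method of multipliers (ADMM) treats $f$ and $g$ in separate steps, coupled by a penalty parameter $\rho$. Venkatakrishnan et al. [3] replaced the step for $g$ by a general denoiser. The resulting Plug-and-Play ADMM need not minimize any objective, so its convergence requires a separate argument.

Chan, Wang and Elgendy [1] proposed to multiply $\rho$ by a fixed factor whenever the residue, meaning the distance between consecutive iterates, fails to contract. Their main theorem says that the iterates then converge for every *bounded denoiser*.

### B. Challenges of the Convergence Proof

A proof has to deal with two issues.

1. *Switching.* The penalty can rise infinitely often, with arbitrarily long pauses in between. The residues then need not decay geometrically. Appendix A shows that the geometric bound asserted in [1, Lemma 2] can fail.
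2. *Domain.* The data term in [1] is defined on $[0,1]^n$, while the proof there uses an unconstrained optimality equation. That equation can fail on the boundary of the box.

### C. Related Works

The simplest complete proof that we know of combines [1] with the work of Gavaskar and Chaudhury [2]. It first bounds the residue by a multiple of $\rho_k^{-1/2}$ [1, Lemma 1]. It then distinguishes whether the penalty eventually always rises, eventually never rises, or switches forever. The first two situations are treated in [1]. For the third, [2] introduces two interlaced sequences of switching times, builds a piecewise geometric majorant of the residues, and proves that the majorant is summable [2, Definition 5, Lemmas 6 and 7].

Sreehari et al. [4] and Ryu et al. [5] prove convergence with a constant penalty, under Lipschitz-type conditions that a bounded denoiser need not satisfy. Shrestha and Fu [6] apply the adaptive rule of [1] to score-based denoisers, keeping the bounded gradient assumption.

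Several of our ingredients are borrowed. Our Lemma 1 is the estimate of [1, Lemma 1], which we prove afresh. Its first step, bounding the multiplier through the denoiser, is also from [1]. Aiming at summability instead of a geometric rate is the strategy of [2]. Comparing a proximal step with the previous iterate, and summing a recursion with a telescoping error, are standard devices in finite-length proofs for descent methods [7], [8]. No result from these papers is used without proof.

### D. Contributions

The main contribution is a simpler proof of the theorem of [1]. We observe that the denoising strength itself serves as a potential: whenever the residue fails to contract, it is at most a constant times the drop in that strength. This is a statement about one iteration, and summing it proves the theorem. The three situations, the switching times and the majorant are all unnecessary. The entire proof is Appendix B.

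As a by-product, we show that the gradient bound can be replaced by a lower bound on $f$.

Section II states the algorithm and the results, and Section III gives two applications of the by-product. Appendices A and C are not needed for the main theorem.

## II. Plug-and-Play ADMM and Convergence

Throughout, $\|\cdot\|_2$ is the Euclidean norm on $\mathbb R^n$, and

$$\|z\|:=\|z\|_2/\sqrt n .$$

### A. The Algorithm

Let $f:\Omega\to\mathbb R$ with $\Omega\subseteq\mathbb R^n$. Fix $\lambda,\rho_0>0$, $\gamma>1$, $\eta\in[0,1)$, and any $x^{(0)},v^{(0)},u^{(0)}\in\mathbb R^n$. With $\sigma_k=\sqrt{\lambda/\rho_k}$ and $\tilde x^{(k)}=v^{(k)}-u^{(k)}$, Algorithm 1 of [1] is

$$x^{(k+1)}\in\operatorname*{argmin}_{x\in\Omega}\; f(x)+\frac{\rho_k}{2}\|x-\tilde x^{(k)}\|_2^2, \tag{1}$$

$$v^{(k+1)}=\mathcal D_{\sigma_k}\big(x^{(k+1)}+u^{(k)}\big), \tag{2}$$

$$u^{(k+1)}=u^{(k)}+x^{(k+1)}-v^{(k+1)}. \tag{3}$$

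The residue

$$\Delta_{k+1}=\|x^{(k+1)}-x^{(k)}\|+\|v^{(k+1)}-v^{(k)}\|+\|u^{(k+1)}-u^{(k)}\| \tag{4}$$

determines the next penalty:

$$\rho_{k+1}=\begin{cases}\gamma\rho_k,&\text{if }\Delta_{k+1}\ge\eta\Delta_k,\\ \rho_k,&\text{if }\Delta_{k+1}<\eta\Delta_k.\end{cases} \tag{5}$$

Since $\Delta_0$ is undefined, we allow $\rho_1$ to be either $\rho_0$ or $\gamma\rho_0$. The algorithm presupposes that (1) has a minimizer, and any minimizer may be chosen.

**Remark 1 (Monotone rule).** Taking $\eta=0$ gives the other update rule of [1], which raises the penalty at every iteration.

### B. Convergence Analysis

The hypotheses are those of [1].

**Definition 1 (Bounded Denoiser).** A family of maps $\mathcal D_\sigma:\mathbb R^n\to\mathbb R^n$ is a *bounded denoiser* if there is a constant $C$ such that

$$\|\mathcal D_\sigma(z)-z\|^2\le C\sigma^2\qquad\text{for all } z\in\mathbb R^n,\ \sigma>0. \tag{6}$$

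**Assumption 1.** The domain $\Omega$ is $[0,1]^n$ or $\mathbb R^n$, the function $f$ is differentiable, and there is $L<\infty$ with $\|\nabla f(x)\|\le L$ on $\Omega$.

We use this assumption only through the mean value inequality

$$|f(x)-f(x')|\le nL\,\|x-x'\|\qquad(x,x'\in\Omega). \tag{7}$$

In particular, the objective in (1) is continuous and coercive, so a minimizer exists.

**Remark 2 (Role of $\Omega$).** The assumption is stated on $[0,1]^n$ in [1] and on $\mathbb R^n$ in [2], so we allow both. This also covers an unconstrained run whose iterates $x^{(k)}$ stay in the box, since they then solve (1) over the box.

**Theorem 1 (Fixed Point Convergence [1], [2]).** *Let Assumption 1 hold and let $\mathcal D_\sigma$ be a bounded denoiser. Then the sequences $x^{(k)}$, $v^{(k)}$ and $u^{(k)}$ generated by (1)–(5) converge to limits $x^*$, $v^*$ and $u^*$.*

*Proof.* See Appendix B. ∎

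Passing to the limit in (3) also gives $x^*=v^*$.

The idea of the proof is that every step has length $O(\sigma_k)$. A step that fails to contract uses up a fixed fraction of $\sigma_k$. As $\sigma_k$ can fall by at most $\sigma_0$ in total, such steps have finite total length. The contracting steps are absorbed by a factor $1/(1-\eta)$.

Adding a multiple of $\sigma_kf(x^{(k)})$ to the potential gives a variant that requires no regularity of $f$.

**Theorem 2 (Data Terms Bounded Below).** *Let $\Omega\subseteq\mathbb R^n$ be any nonempty set, let $f:\Omega\to\mathbb R$ be bounded below, and let $\mathcal D_\sigma$ be a bounded denoiser. Then any sequences $x^{(k)}$, $v^{(k)}$, $u^{(k)}$ satisfying (1)–(5) converge.*

*Proof.* See Appendix C. ∎

## III. Applications

In both imaging problems of [1], the gradient of the data term can be unbounded. Theorem 2 gives convergence in each, for every bounded denoiser.

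### A. Application 1: Image Super-Resolution

Here $f(x)=\|SHx-y\|_2^2$, where $H$ blurs, $S$ subsamples, and $y$ is the observation. The closed-form update in [1] is unconstrained, so $\Omega=\mathbb R^n$. On this domain $\nabla f$ is unbounded unless $SH=0$. However, $f\ge0$ and (1) is a strongly convex quadratic problem, so Theorem 2 applies.

### B. Application 2: Single Photon Imaging

Suppose that pixel $j$ records $K_j^0$ zeros and $K_j^1$ ones among $K$ binary measurements, with gain $\alpha>0$. The data term is

$$f(x)=\sum_{j}\frac{\alpha K_j^0}{K}\,x_j-\sum_{j:\,K_j^1>0}K_j^1\log\big(1-e^{-\alpha x_j/K}\big).$$

Take $\Omega=\{x\in[0,1]^n: x_j>0\text{ whenever }K_j^1>0\}$. If $K_j^1>0$, the gradient blows up as $x_j\to0$. However, $f$ is continuous and nonnegative, with compact sublevel sets. Hence (1) has a minimizer and Theorem 2 applies.

## IV. Conclusion

Convergence of Plug-and-Play ADMM with a bounded denoiser follows from a one-step estimate and a telescoping sum. The order in which the penalty is raised and kept plays no role. The same argument accommodates a box constraint and, with one more term in the potential, any data term that is bounded below.

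## Appendix A. Counter Example to Geometric Decay

Lemma 2 of [1] asserts that $\Delta_{k+1}\le C''\delta^k$ for some $C''$ and some $\delta\in(0,1)$. The gap in its proof was identified in [2]. The following run shows that the bound does not follow from the hypotheses of Theorem 1.

Take $n=1$, $\Omega=\mathbb R$, $f=0$, $\lambda=\rho_0=1$, $\gamma=4$ and $\eta=1/2$, and start from zero. Put $s_0=0$ and

$$s_k=8^{-j}\,4^{-(k-j^2)}\qquad\text{for } j^2\le k<(j+1)^2,\ j\ge1 .$$

The points $p_k=s_0+\dots+s_k$ are distinct. Define $\mathcal D_\sigma(p_k)=p_k+\min\{\sigma,s_{k+1}\}$, and let $\mathcal D_\sigma$ fix all other points. This denoiser is bounded with $C=1$. The iteration reduces to

$$x^{(k+1)}=v^{(k)}-u^{(k)},\qquad v^{(k+1)}=\mathcal D_{\sigma_k}(v^{(k)}),\qquad u^{(k+1)}=v^{(k)}-v^{(k+1)}.$$

We show by induction that $v^{(k)}=p_k$ and $u^{(k)}=-s_k$. This holds for $k=0$. If it holds up to index $k$, then for $1\le i<k$,

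$$\Delta_{i+1}=|2s_i-s_{i-1}|+s_{i+1}+|s_{i+1}-s_i| .$$

Thus $\Delta_{i+1}=\Delta_i/4<\eta\Delta_i$ unless one of $i-1,i,i+1$ is a positive square. So at most $3\lfloor\sqrt k\rfloor$ of the iterations $i=0,\dots,k-1$ raise the penalty. Each of them halves $\sigma$, whence $\sigma_k\ge8^{-\lfloor\sqrt k\rfloor}\ge s_{k+1}$. This gives the claim at index $k+1$.

Consequently $\Delta_{j^2}\ge s_{j^2}=8^{-j}$ for every $j\ge1$, which excludes a geometric bound. Since $p_k\le4/21$, all $x^{(k)}$ and $v^{(k)}$ lie in $[0,1]$, so the example also works for $\Omega=[0,1]$.

## Appendix B. Proof of Theorem 1

Lemma 1 below gives a constant $M$ with $\Delta_{k+1}\le M\sigma_k$ for $k\ge2$. Put $B=M/(1-\gamma^{-1/2})$. Then

$$\boxed{\;\Delta_{k+1}\le\eta\,\Delta_k+B\,(\sigma_k-\sigma_{k+1})\;}\qquad(k\ge2). \tag{8}$$

Indeed, both terms on the right are nonnegative. If the penalty is kept, the first exceeds $\Delta_{k+1}$ by (5). If it is raised, the second equals $M\sigma_k$.

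Let $T_N=\Delta_3+\dots+\Delta_N$. Summing (8) over $2\le k<N$ gives $T_N\le\eta(\Delta_2+T_N)+B\sigma_2$. Hence

$$\sum_{k\ge3}\Delta_k\le\frac{\eta\Delta_2+B\sigma_2}{1-\eta}<\infty .$$

By (4), the sequences $x^{(k)}$, $v^{(k)}$ and $u^{(k)}$ have absolutely summable increments, so they converge. ∎

**Lemma 1.** *There is a constant $M$ such that $\Delta_{k+1}\le M\sigma_k$ for all $k\ge2$.*

*Proof.* By (2) and (3), for $j\ge1$ the vector $u^{(j)}$ is the input of $\mathcal D_{\sigma_{j-1}}$ minus its output. So $\|u^{(j)}\|\le\sqrt C\sigma_{j-1}$ by (6). One iteration divides $\sigma$ by at most $\sqrt\gamma$. Therefore $u^{(k-1)}$, $u^{(k)}$ and $u^{(k+1)}$ all have norm at most $b\sigma_k$, where $b=\gamma\sqrt C$.

Put $d=\|x^{(k+1)}-x^{(k)}\|$ and $w=\|x^{(k)}-\tilde x^{(k)}\|$. Substituting $v^{(j)}=x^{(j)}+u^{(j-1)}-u^{(j)}$ for $j=k,k+1$ gives

$$w\le3b\sigma_k,\qquad \Delta_{k+1}\le2d+6b\sigma_k . \tag{9}$$

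To bound $d$, compare the minimizer $x^{(k+1)}$ of (1) with the point $x^{(k)}\in\Omega$. Since $\|x^{(k+1)}-\tilde x^{(k)}\|\ge|d-w|$, we get

$$d(d-2w)=(d-w)^2-w^2\le\frac{2}{n\rho_k}\Big(f(x^{(k)})-f(x^{(k+1)})\Big). \tag{10}$$

By (7), the right side is at most $2Ld/\rho_k$, so $d\le2w+2L/\rho_k$. As $1/\rho_k\le\sigma_0\sigma_k/\lambda$, the bounds (9) prove the lemma with $M=18b+4L\sigma_0/\lambda$. ∎

## Appendix C. Proof of Theorem 2

After adding a constant to $f$, we may assume $f\ge0$. Fix $k\ge2$ and keep the notation $b,d,w$. Inequalities (9) and (10) did not use Assumption 1, so they still hold. Put

$$G_k=\frac{\sigma_kf(x^{(k)})}{n\lambda}\ge0,\qquad q=\frac{d^2}{2\sigma_k}\ge0 .$$

Divide (10) by $2\sigma_k$, and use $w\le3b\sigma_k$, $d\le\Delta_{k+1}$ and $\sigma_{k+1}\le\sigma_k$. This yields

$$q\le3b\,\Delta_{k+1}+G_k-G_{k+1}. \tag{11}$$

Choose $\tau>0$ with $\eta+3b\tau<1$. The arithmetic–geometric mean inequality gives $2d\le\tau q+2\sigma_k/\tau$. By (9), therefore, $\Delta_{k+1}\le M'\sigma_k+\tau q$, where $M'=6b+2/\tau$. With $B'=M'/(1-\gamma^{-1/2})$, the check used for (8) now gives

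$$\Delta_{k+1}\le\eta\Delta_k+B'(\sigma_k-\sigma_{k+1})+\tau q .$$

Insert (11) and set $\Phi_k=B'\sigma_k+\tau G_k\ge0$. Then

$$(1-3b\tau)\,\Delta_{k+1}\le\eta\Delta_k+\Phi_k-\Phi_{k+1}.$$

Summing over $2\le k<N$ gives $(1-\eta-3b\tau)\,T_N\le\eta\Delta_2+\Phi_2$ for every $N\ge3$. The residues are summable, so the three sequences converge. ∎
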